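\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\sig}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sech}{\mathrm{sech}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcj}{\mathcal{J}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\sfi}{\mathsf{I}}
\newcommand{\cip}{\stackrel{p}{\to}}
\newcommand{\cil}{\stackrel{\mathcal{L}}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Estimating a square-root diffusion from finitely many sums:\\ a sharp efficiency bound below the Feller boundary}
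\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary square-root diffusion with three unknown parameters is observed at step $h\to0$ over a horizon $nh\to\infty$. For Feller index $\nu>5$, Cheng, Hufnagel and Masuda estimate its drift efficiently in two stages. We ask whether one stage is enough, that is, whether an efficient estimator can be an asymptotically linear function of $m$ prescribed sums, each term of which involves a fixed number of consecutive observations. For $\nu>1$, five sums reproduce their limit law. On an open parameter set with compact closure in $\{\nu<1\}$, no finite number of sums is efficient for the drift intercept. There the least worst-case loss, measured by the normalized mean squared distance from an efficient estimator, is $\exp\{-(\pi^2+o(1))m/\log m\}$ as $m\to\infty$. Two stages still give efficiency.
\end{abstract}

\begin{keyword}
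CIR process\sep High-frequency data\sep Efficiency bound\sep One-step estimator\sep Kolmogorov width
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Objective}

Let $X$ be the stationary nonnegative solution of the Cox--Ingersoll--Ross equation \cite{CIR}
\begin{equation}
dX_t=(\al-\beta X_t)dt+\sqrt{\gam X_t}\,dw_t,\qquad \theta=(\al,\beta,\gam)\in(0,\infty)^3,
\label{cir}
\end{equation}
and let $\nu:=2\al/\gam$ be its Feller index. The origin is attainable exactly when $\nu<1$. We observe $X$ at $t_j=jh$, $0\le j\le n$, and assume only that $h=h_n\to0$ and $T:=nh\to\infty$. Put $N:=nh^{\min(\nu,1)}$.

The earlier work closest to ours is the following.
\begin{itemize}
\item Continuous observation is treated in \cite{Ove,BK}. For fixed $h$, \cite{OR} gives least-squares estimators, local asymptotic normality (LAN) and a one-step improvement.
\item For $h\to0$ and $\nu>5$, Cheng, Hufnagel and Masuda \cite{CHM} start from least squares and make one Newton step on the Gaussian quasi-likelihood. With $D_n=\mathrm{diag}(\sqrt T,\sqrt T,\sqrt n)$, their estimator satisfies
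\begin{equation}
D_n(\hat\theta_n-\theta)\cil N_3\left(0,
\begin{pmatrix}\al(2\al-\gam)/\beta&2\al-\gam&0\\2\al-\gam&2\beta&0\\0&0&2\gam^2\end{pmatrix}\right).
\label{chm}
\end{equation}
Explicit drift estimators are shown to be asymptotically normal in \cite{CDMS} (for $\nu>2$) and \cite{PR}, under sampling schemes with $nh^2\to0$.
\item The drift block in \eqref{chm} is the efficiency bound. This follows from the LAN theorem of \cite{BKT} for large $\nu$, and from that of Ning \cite{Ning} for all $\nu>1$.
\end{itemize}

The procedure of \cite{CHM} avoids numerical optimization, but its second stage returns to the data and forms new sums that depend on the first estimate. The simulations in \cite[Section 3]{CHM} led its authors to suggest that the first stage might be optimal by itself. Our aim is to find out when one stage can be enough, and how much it must lose otherwise.

Let $m,q\ge1$. We call $\hat\al=(\hat\al_n)$ an \emph{$m$-sum estimator of order $q$} on a parameter set $\Theta$ if two conditions hold. First, $\hat\al_n$ is a function of
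\[
S_n=\sum_{j=q}^n f_n(X_{t_{j-q}},\dots,X_{t_j})\in\mbbr^m,
\]
where $f_n$ is measurable, nonrandom and free of $\theta$. Second, for each $\theta\in\Theta$ there are nonrandom $\lambda_n(\theta)\in\mbbr^m$ and $\lambda_{0,n}(\theta)\in\mbbr$ such that, under $\theta$,
\begin{equation}
\hat\al_n=\lambda_n(\theta)^\top S_n+\lambda_{0,n}(\theta)+o_p\big(N^{-1/2}+|\hat\al_n-\al|\big).
\label{lin}
\end{equation}
This is the conclusion of the delta method. Some such condition is needed, because several integer-valued sums can be stored in the digits of a single one. No smoothness or integrability is required of $f_n$.

Theorem \ref{thm} gives the following picture. For $\nu>1$, five sums yield \eqref{chm}, so the second stage can be dropped. For $\nu<1$, two stages yield an efficient estimator of $\al$. But if $\Theta$ is open with compact closure in $\{\nu<1\}$, no $m$-sum estimator is efficient on $\Theta$. For bounded order, the least worst-case value of the loss \eqref{loss} is then
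\[
\exp\Big\{-(\pi^2+o(1))\frac{m}{\log m}\Big\},\qquad m\to\infty .
\]
For a regular estimator this loss is the relative excess of its asymptotic mean squared error. The constant $\pi^2$ depends neither on $\Theta$ nor on the order.

For independent observations, Kagan \cite{Kag76} identifies the information in finitely many averages with a projection of the score, and exact efficiency of averages singles out exponential families; see \cite{Kag19}. The projection is used in \cite{DS} to bound from above the information lost by summaries of growing dimension. A different cost, the number of stored bits, is studied in \cite{HT}. Our problem is likewise one of Kolmogorov widths \cite{Pin} for a family of scores. To our knowledge, neither the lower bound nor the matching construction was known for \eqref{cir}. The main step is Lemma \ref{lem:indep}, which uses the motion of the zeros of a Bessel function as its order varies.

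Section \ref{sec:pre} collects facts about the likelihood. Sections \ref{sec:init} to \ref{sec:approx} construct the estimators, and Section \ref{sec:low} proves the lower bound and concludes.

\subsection{Preliminaries}
\label{sec:pre}

Expectations are taken under $\theta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ and are locally uniform in $\theta$. Parameter derivatives refer to the coordinates $(\nu,\beta,\gam)$ unless other arguments are displayed. Set
\begin{gather*}
Y_j=X_{t_j}/h,\qquad Z_j=\sqrt{Y_{j-1}Y_j},\qquad R_j=\tfrac12\log(Y_j/Y_{j-1}),\\
\eta=\frac{\beta h}2,\qquad \kappa=\frac{4\eta}{\gam\sinh\eta}=\frac4\gam+O(h^2).
\end{gather*}
The chain $(Y_j)$ is reversible. Its invariant density $\varpi$ is the gamma density with shape $\nu$ and rate $2\beta h/\gam$, and its transition density is \cite{CIR}
\begin{equation}
p(x,y)=\frac\kappa2e^{\nu\eta}\Big(\frac yx\Big)^{(\nu-1)/2}
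\exp\Big\{-\frac\kappa2(e^{-\eta}x+e^\eta y)\Big\}I_{\nu-1}(\kappa\sqrt{xy}).
\label{p}
\end{equation}
The Laguerre polynomials form a complete eigenbasis of the transition operator $P$, with eigenvalues $e^{-k\beta h}$, $k\ge0$. Hence $\var\{n^{-1}\sum_jg(X_{t_j})\}\lesssim\E g(X_0)^2/T$. By truncation,
\begin{equation}
\frac1n\sumj g(X_{t_{j-1}})\cip\E g(X_0)\quad\text{whenever }\E|g(X_0)|<\infty.
\label{erg}
\end{equation}
By \eqref{p}, $(Z_1,R_1)$ has density
\begin{equation}
C_h\,z^\nu I_{\nu-1}(\kappa z)\exp(-\kappa e^\eta z\cosh r),\qquad C_h\asymp h^\nu,
\label{ZR}
\end{equation}
and $Z_1$ has density $2C_hz^\nu I_{\nu-1}(\kappa z)K_0(\kappa e^\eta z)$.

Define
\[
s_\nu(z)=\p_\nu\log I_{\nu-1}(z),\qquad \omega(z)=\log(1+1/z).
\]
Let $\mcb$ be the space of measurable functions on $(0,\infty)$ with $\|g\|_\omega:=\sup|g|/\omega<\infty$. We use three consequences of standard formulas in \cite[Chapter 10]{DLMF}.
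\begin{description}
\item[{\rm (B1)}] On a complex neighborhood of each $(\nu,\kappa)\in(0,\infty)^2$, the function $s_\nu(\kappa z)$ is holomorphic in $(\nu,\kappa)$. It is $O(\omega(z))$ uniformly in $z>0$, and so is each of its derivatives in $(\nu,\kappa)$. Indeed, $\log I_{\nu-1}(\kappa z)$ equals $(\nu-1)\log z+O(1)$ for bounded $z$ and $\kappa z-\frac12\log(2\pi\kappa z)+O(1/z)$ for large $z$, and Cauchy's inequalities apply.
\item[{\rm (B2)}] Let $j_k(\nu)$ be the $k$th positive zero of $J_{\nu-1}$, which is analytic in $\nu>0$, and let $\tau_k=\log j_k$. For large $k$, $j_k$ extends holomorphically to $|\nu-1|<4$, and uniformly there
\begin{equation}
j_k(\nu)=\pi\Big(k+\frac\nu2-\frac34\Big)-\frac{4(\nu-1)^2-1}{8\pi k}+O(k^{-2}).
\label{mcm}
\end{equation}
This is McMahon's expansion. For complex $\nu$ it follows from Hankel's expansion and Rouch\'e's theorem, which show that $J_{\nu-1}$ has exactly one zero within distance $1$ of the first term. Since $J_{-1}=-J_1$, this uniqueness gives $j_k(2)=j_{k+1}(0)$.
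\item[{\rm (B3)}] For $0<\nu<1$, the product formula for $I_{\nu-1}$ gives
\begin{equation}
s_\nu(z)=\log\frac z2-\frac{\Gamma'(\nu)}{\Gamma(\nu)}-2\sum_{k\ge1}\tau_k'(\nu)\frac{z^2}{z^2+j_k(\nu)^2},
\label{prod}
\end{equation}
where $j_k\asymp k$ and $\tau_k'=O(1/k)$ by (B2).
\end{description}

For the rest of this section let $\nu<1$. The density of $Z_1$ is $O(h^\nu z^{2\nu-1}\omega(z))$ on $(0,1]$ and $O(h^\nu z^{\nu-1})$ on $[1,\infty)$, and it is of exact order $h^\nu$ on $[1,2]$. With the analogous bounds for $\varpi$, we get
\begin{equation}
\E\omega(Z_1)^k\asymp\E\omega(Y_0)^k\asymp h^\nu,\qquad k\ge1.
\label{mom}
\end{equation}
Next, $\omega(y)=\int_0^\infty e^{-ty}(1-e^{-t})t^{-1}dt$. The noncentral chi-squared Laplace transform gives $\E(e^{-tY_1}|Y_0=x)\lesssim(1+t)^{-\nu}e^{-cx\min(t,1)}$ for some $c>0$. Thus $P\omega(x)\lesssim(1+x)^{-1}\le\omega(x)$. Since $\omega(Z_1)\le\omega(Y_0)+\omega(Y_1)$, reversibility yields
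\begin{equation}
\E\{\omega(Z_1)\,|\,Y_i\}\lesssim\omega(Y_i),\qquad i=0,1.
\label{cond}
\end{equation}

The next lemma rests on the variational bound for reversible chains used in \cite{KV}.

\begin{lemma}
\label{lem:var}
Let $\nu<1$, fix $k\ge0$, and let $\xi_j=g_n(Y_j,\dots,Y_{j+k})$. Suppose that $\E\xi_0^2\le\ep^2h^\nu$ and $|\E(\xi_0|Y_i)|\le\ep\,\omega(Y_i)$ for $i=0,k$. Then, for every $\Lambda\subset\{0,\dots,n\}$,
\begin{equation}
\var\Big(\sum_{j\in\Lambda}\xi_j\Big)\lesssim\ep^2N+\frac nh(\E\xi_0)^2.
\label{var}
\end{equation}
In particular, $\sum_{j\in\Lambda}(\xi_j-\E\xi_j)=o_p(N)$ if $\ep=O(1)$.
\end{lemma}

\begin{proof}
Put $\mu=\E\xi_0$, so that $|\mu|\lesssim\ep h^\nu$. Let $\bar g_i(y)=\E(\xi_0|Y_i=y)-\mu$. Covariances at lags below $k$ are at most $\ep^2h^\nu$ in absolute value. The covariance at lag $k+l$ is $\langle\bar g_k,P^l\bar g_0\rangle$, in the inner product of $L^2(\varpi)$. As $P$ is positive definite, it suffices to bound $\sum_l\langle g,P^lg\rangle$ for $g=\bar g_0,\bar g_k$.

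Let $M(y)=\int_0^yg\varpi=-\int_y^\infty g\varpi$. Expand $g$ in Laguerre polynomials and use $(1-e^{-x})^{-1}\le1+1/x$. With $\phi$ ranging over nonconstant polynomials, this gives
\[
\sum_{l\ge0}\langle g,P^lg\rangle\le\|g\|^2+\sup_\phi\frac{\langle g,\phi\rangle^2}{\frac\gam2\int y\phi'^2\varpi}
\le\ep^2h^\nu+\frac2\gam\int_0^\infty\frac{M(y)^2}{y\varpi(y)}dy,
\]
where the second step uses $\langle g,\phi\rangle=-\int M\phi'$. We have $\varpi(y)\asymp h^\nu y^{\nu-1}e^{-2\beta hy/\gam}$ with $\nu<1$, so
\[
|M(y)|\lesssim
\begin{cases}
\ep\,y\,\omega(y)\varpi(y),&y\le1,\\
\ep\,\varpi(y)+|\mu|\min\{1,\varpi(y)/h\},&y\ge1.
\end{cases}
\]
The terms with $\ep$ contribute $O(\ep^2h^\nu)$ to the integral. Splitting at $y=1/h$ shows that the term with $\mu$ contributes $O(\mu^2/h)$. This proves \eqref{var}. Its right side is $O(\ep^2(N+N^2/T))$, which gives the last claim.
\end{proof}

By \eqref{mom} and \eqref{cond}, the lemma applies to $g(Y_j)$ and $g(Z_{j+1})$ for every $g\in\mcb$, with $\ep\asymp\|g\|_\omega$.

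The score for $\nu$ of the $j$th transition is $u_j=\eta+R_j+s_\nu(\kappa Z_j)$. We write
\begin{equation}
U_n(\theta)=\sumj u_j=\sumj s_\nu(\kappa Z_j)+\frac{\beta T}2+\frac12\log\frac{X_T}{X_0},\qquad \mcj_n=n\E u_1^2.
\label{U}
\end{equation}
Both $\log(X_T/X_0)$ and the score $u_0$ of the initial law are bounded in $L^2$.

\begin{lemma}
\label{lem:lan}
Let $\nu<1$. Then $\mcj_n\asymp N$, $\mcj_n^{-1/2}U_n\cil N(0,1)$, and $-\p_\nu U_n=\mcj_n+o_p(N)$. The model with $\beta,\gam$ fixed is LAN in $\nu$, with rate $\mcj_n^{1/2}$ and central sequence $\mcj_n^{-1/2}U_n$.
\end{lemma}

\begin{proof}
By \eqref{ZR}, $R_1$ is symmetric given $Z_1$, and $\E(R_1^{2k}|Z_1)\lesssim\omega(Z_1)^k+\omega(Z_1)^{2k}$. Hence $\E u_1^2+\E u_1^4\lesssim h^\nu$ and $\E u_1^2\ge\E R_1^2\gtrsim h^\nu$. Differentiating $\int p(x,y)dy=1$ gives $\E(u_j|Y_{j-1})=0$ and
\[
\E(u_j^2|Y_{j-1})=-\E\{\p_\nu s_\nu(\kappa Z_j)|Y_{j-1}\}\lesssim\omega(Y_{j-1}).
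\]
By Lemma \ref{lem:var}, both $\sum_j\E(u_j^2|Y_{j-1})$ and $-\p_\nu U_n$ equal $\mcj_n+o_p(N)$. Since $n\E u_1^4/\mcj_n^2\to0$, the martingale central limit theorem applies. Finally, $|\p_\nu^2U_n|\lesssim\sum_j\omega(Z_j)=O_p(N)$ uniformly near $\theta$, so Taylor's formula gives LAN.
\end{proof}

\section{Efficiency with finitely many sums}

For $\nu<1$ and any estimator $\hat\al=(\hat\al_n)$, define
\begin{equation}
\begin{split}
\zeta_n&=\mcj_n^{1/2}\Big\{\frac2\gam(\hat\al_n-\al)-\frac{U_n}{\mcj_n}\Big\},\\
\ell(\hat\al,\theta)&=\sup_{A>0}\limsup_{n\to\infty}\E\min(\zeta_n^2,A).
\end{split}
\label{loss}
\end{equation}
We call $\hat\al$ \emph{efficient} at $\theta$ if $\ell(\hat\al,\theta)=0$, that is, if $\zeta_n\cip0$. To interpret $\ell$, suppose that $\hat\al$ is regular. By Lemma \ref{lem:lan} and the convolution theorem \cite[Section II.9]{IH}, the limit law of $(2/\gam)\mcj_n^{1/2}(\hat\al_n-\al)$ is $N(0,1)$ convolved with the limit law of $\zeta_n$. Its second moment is therefore $1+\ell(\hat\al,\theta)$. Regularity is not assumed below.

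Each estimator we construct is given an arbitrary fixed value on the event, of vanishing probability, where its formula is undefined.

\subsection{An initial estimator from five sums}
\label{sec:init}

We use least squares with weights $1/(x+h)$. Weights $1/(x+c)$ with fixed $c$ appear in \cite{WW,dRC}. Put $V_j=X_{t_j}+h$, $\Delta_j=X_{t_j}-X_{t_{j-1}}$, $b=(1-e^{-\beta h})/h$ and $a=b(\al/\beta+h)$. The formulas for the conditional mean and variance \cite[Section 1.2]{CHM} can be written as
\begin{gather*}
\Delta_j=h(a-bV_{j-1})+\sqrt{\gam hc_jV_{j-1}}\;e_j,\\
c_j=c_j(\al,\beta)=\frac b\beta\cdot\frac{(1-hb)X_{t_{j-1}}+\al bh/(2\beta)}{V_{j-1}},
\end{gather*}
where $e_j$ has conditional mean $0$ and conditional variance $1$. Let $(\tilde a,\tilde b)$ minimize the quadratic function $\sum_j\{\Delta_j-h(a-bV_{j-1})\}^2/V_{j-1}$, and let $Q_n$ be the minimum. Define $\tilde\theta_n$ by
\[
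\tilde\beta_n=-\frac{\log(1-h\tilde b)}h,\qquad
\tilde\al_n=\tilde\beta_n\Big(\frac{\tilde a}{\tilde b}-h\Big),\qquad
\tilde\gam_n=\frac{Q_n}{h\sum_jc_j(\tilde\al_n,\tilde\beta_n)}.
\]
This is an elementary function of the five sums of $V_{j-1}$, $1/V_{j-1}$, $\Delta_j$, $\Delta_j/V_{j-1}$ and $\Delta_j^2/V_{j-1}$.

\begin{lemma}
\label{lem:init}
If $\nu>1$, then $\tilde\theta_n$ satisfies \eqref{chm} and $\tilde\al_n$ satisfies \eqref{lin}. If $\nu<1$, then
\[
\big(\sqrt N(\tilde\al_n-\al),\ \sqrt T(\tilde\beta_n-\beta),\ \sqrt n(\tilde\gam_n-\gam)\big)=O_p(1).
\]
\end{lemma}

\begin{proof}
We have $c_j\asymp1$ and $\E|c_j-1|\to0$. The $k$th conditional cumulant of $X_{t_j}$, a scaled noncentral chi-squared variable, is $O(h^{k-1}V_{j-1})$. That of $e_j$ is therefore $O((h/V_{j-1})^{k/2-1})$ for $k\ge3$. So every conditional moment of $e_j$ is bounded, and the third and fourth tend in probability to $0$ and $3$.

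The error $\delta_n=(\tilde a-a,\tilde b-b)^\top$ solves $A_n\delta_n=M_n$, where
\[
A_n=h\sumj\begin{pmatrix}V_{j-1}^{-1}&-1\\-1&V_{j-1}\end{pmatrix},\qquad
M_n=\sumj\sqrt{\gam hc_j}\begin{pmatrix}V_{j-1}^{-1/2}\\-V_{j-1}^{1/2}\end{pmatrix}e_j .
\]
Let $D=\mathrm{diag}(\sqrt N,\sqrt T)$. Since $nh\E V_0^{-1}\asymp N$, the vector $D^{-1}M_n$ is bounded in $L^2$. If $\nu>1$, then $V_0^{-1}\to X_0^{-1}$ in $L^1$, and \eqref{erg} gives
\[
A_n/T\cip A_\infty:=\begin{pmatrix}2\beta/(2\al-\gam)&-1\\-1&\al/\beta\end{pmatrix}.
\]
If $\nu<1$, apply Lemma \ref{lem:var} to $h/V_j=(1+Y_j)^{-1}$. Together with \eqref{erg}, it shows that the diagonal entries of $D^{-1}A_nD^{-1}$ stay away from $0$ and $\infty$ in probability. The other entries equal $-\sqrt{T/N}\to0$. In both cases $D\delta_n=O_p(1)$ and $\delta_n^\top A_n\delta_n=O_p(1)$. The map $(a,b)\mapsto(\al,\beta)$ differs from the identity by $O(h)$ locally in $C^1$, and $h/\sqrt T=o(N^{-1/2})$. Hence
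\[
D(\tilde\al_n-\al,\tilde\beta_n-\beta)^\top=D\delta_n+o_p(1).
\]

Next, $Q_n/h=\gam\sum_jc_je_j^2-\delta_n^\top A_n\delta_n$. As a function of $(\al,\beta)$, $c_j$ satisfies $|\p_\al c_j|\lesssim h/V_{j-1}$ and $|\p_\beta c_j|\lesssim h$. Substituting the estimates thus changes $\sum_jc_j$ by $O_p(\sqrt N)=o_p(\sqrt n)$, and
\begin{equation}
\sqrt n(\tilde\gam_n-\gam)=\frac\gam{\sqrt n}\sumj c_j(e_j^2-1)+o_p(1).
\label{gam}
\end{equation}
This settles the case $\nu<1$.

For $\nu>1$, consider the martingale formed by $M_n/\sqrt T$ and the leading term of \eqref{gam}. Its predictable covariance tends to $\mathrm{diag}(\gam A_\infty,2\gam^2)$. Lindeberg's condition holds because $X_0+X_0^{-1}$ is integrable and $e_j$ has bounded conditional moments. As $\gam A_\infty^{-1}$ is the drift block in \eqref{chm}, that limit follows. Finally, $M_n$ is affine in the five sums, which gives \eqref{lin}.
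\end{proof}

\subsection{One-step improvements}

Let $\nu<1$, and let $\tilde\nu_n,\tilde\kappa_n$ be the values of $\nu,\kappa$ at $\tilde\theta_n$. By Lemma \ref{lem:init},
\begin{equation}
\begin{gathered}
\tilde\nu_n-\nu=O_p(N^{-1/2}),\qquad\tilde\kappa_n-\kappa=O_p(n^{-1/2}),\\
\tfrac2\gam(\tilde\al_n-\al)=\tilde\nu_n-\nu+o_p(N^{-1/2}).
\end{gathered}
\label{rates}
\end{equation}
If a second stage is allowed, we can take Le Cam's one-step estimator
\[
\al_n^\star=\tilde\al_n-\frac{\tilde\gam_n}2\,\frac{U_n(\tilde\theta_n)}{\p_\nu U_n(\tilde\theta_n)}.
\]

\begin{lemma}
\label{lem:two}
If $\nu<1$, then $\ell(\al^\star,\theta)=0$.
\end{lemma}

\begin{proof}
By (B1), the first and second derivatives of $\sum_js_\nu(\kappa Z_j)$ in $(\nu,\kappa)$ are $O_p(N)$, locally uniformly. By \eqref{U}, \eqref{rates} and Lemma \ref{lem:lan}, $-\p_\nu U_n(\tilde\theta_n)=\mcj_n+o_p(N)$ and
\[
U_n(\tilde\theta_n)=U_n-\mcj_n(\tilde\nu_n-\nu)+o_p(\sqrt N)+O_p(N/\sqrt n+\sqrt T).
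\]
The last term is $o_p(\sqrt N)$, so $\zeta_n\cip0$.
\end{proof}

We now imitate this step with sums chosen in advance. From here on we assume that
\begin{equation}
\Theta\ne\emptyset\text{ is open, and }\overline\Theta\text{ is a compact subset of }\{\theta\in(0,\infty)^3:\nu<1\}.
\label{Theta}
\end{equation}
Write $s^\theta(z)=s_\nu(4z/\gam)$.

\begin{lemma}
\label{lem:one}
There are $\ep_0,C>0$, depending only on $\Theta$, with the following property. Let $0<\ep\le\ep_0$ and $f_1,\dots,f_k\in\mcb$, and suppose that every $s^\theta$, $\theta\in\overline\Theta$, is within $\|\cdot\|_\omega$-distance $\ep$ of their span. Then some $(k+6)$-sum estimator of order $1$ satisfies $\sup_\Theta\ell(\hat\al,\theta)\le C\ep^2$.
\end{lemma}

\begin{proof}
Let $f=(f_1,\dots,f_k)^\top$. By (B1) and a partition of unity, there is a continuous map $c:\Theta\to\mbbr^k$ with $\|c(\theta)^\top f-s^\theta\|_\omega\le2\ep$. Put $S=\sum_jf(Z_j)$, $S_0=\sum_j\omega(Z_j)$ and $\rho_h(\theta)=\E f(Z_1)/\E\omega(Z_1)$. Define
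\begin{equation}
\hat\al_n=\tilde\al_n+\frac{\tilde\gam_n}2\cdot
\frac{c(\tilde\theta_n)^\top\{S/S_0-\rho_h(\tilde\theta_n)\}}{c(\tilde\theta_n)^\top\p_\nu\rho_h(\tilde\theta_n)}.
\label{est}
\end{equation}
This is a function of $k+6$ sums. Fix $\theta\in\Theta$ and write $c=c(\theta)$.

We first expand $\rho_h$. It is a ratio of integrals against the kernel
\[
z^\nu I_{\nu-1}(\kappa z)K_0(\kappa e^\eta z).
\]
Choose $\bar\nu\in(\nu,(1+\nu)/2)$ and a small complex neighborhood of $\theta$ on which the real part of the index is below $\bar\nu$. On it, $\kappa(e^\eta-1)$ is $O(h)$ and has positive real part. By the large-argument expansions of $I_{\nu-1}$ and $K_0$, the kernel differs from its value at $h=0$ by $O(z^{\bar\nu-1}\min(1,hz))$ for $z\ge1$. On $(0,1]$ the difference is $O(h)$ in $L^1(\omega\,dz)$. Hence $\rho_h=\rho_0+O(h^{1-\bar\nu})$ on the neighborhood, where $\rho_0$ is holomorphic and free of $\beta$. By Cauchy's inequalities, the first two derivatives of $\rho_h$ are bounded near $\theta$, and $\p_\beta\rho_h=O(h^{1-\bar\nu})=o(\sqrt{T/N})$. Therefore
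\begin{equation}
\rho_h(\tilde\theta_n)=\rho_h(\theta)+\p_\nu\rho_h(\theta)(\tilde\nu_n-\nu)+o_p(N^{-1/2}).
\label{rho}
\end{equation}

The vector $\bar S=S-\rho_h(\theta)S_0$ is centered. Lemma \ref{lem:var} gives $\bar S=O_p(\sqrt N)$ and $S_0/\E S_0\cip1$, where $\E S_0\asymp N$. Let $H_n=c^\top\bar S$ and
\[
g=c^\top\{f-\rho_h(\theta)\omega\}-s_\nu(\kappa\,\cdot).
\]
Since $\E u_1=\E R_1=0$, we have $\E s_\nu(\kappa Z_1)=-\eta=o(h^\nu)$. It follows that $|c^\top\rho_h|\le2\ep+o(1)$, $\|g\|_\omega\le4\ep+o(1)$ and $\E g(Z_1)=\eta$. Moreover,
\[
H_n-U_n=\sumj\{g(Z_j)-\eta\}-\frac12\log\frac{X_T}{X_0}.
\]
As $n\eta^2/h\lesssim T=o(N)$, \eqref{var} shows that for large $n$
\begin{equation}
\E(H_n-U_n)^2\le C\ep^2\mcj_n,
\label{HU}
\end{equation}
with $C$ depending only on $\Theta$.

Under another parameter $\theta'$, the mean of $\bar S$ is $\{\rho_h(\theta')-\rho_h(\theta)\}\E_{\theta'}S_0$. Differentiate this in $\nu'$ at $\theta'=\theta$ and use \eqref{HU}. For large $n$,
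\[
d_n:=c^\top\p_\nu\rho_h(\theta)\,\E S_0=\E\{H_n(U_n+u_0)\}=\mcj_n\{1+O(\ep)\}.
\]
For small $\ep_0$ the denominator in \eqref{est} thus stays away from zero in probability. Inserting \eqref{rho} and \eqref{rates} into \eqref{est}, we obtain
\[
\frac2\gam(\hat\al_n-\al)=\frac{H_n}{d_n}+o_p(N^{-1/2}).
\]
This is \eqref{lin}, and with \eqref{HU} it bounds the loss by $C\ep^2$.
\end{proof}

\subsection{Approximation of the scores}
\label{sec:approx}

For an interval $\sfi$ and $B>0$, let $\chi(x)=\sqrt{B/\pi}\int_\sfi e^{-B(x-y)^2}dy$. This function is entire, and for real $x,y$
\begin{equation}
|\chi(x+iy)|\le e^{By^2-B\,\dist(x,\sfi)^2},\qquad 0\le1-\chi(x)\le e^{-B\,\dist(x,\sfi^c)^2}.
\label{chi}
\end{equation}

\begin{lemma}
\label{lem:approx}
Fix $d\in(0,\pi/2)$. As the integer $L$ tends to infinity, there are subspaces of $\mcb$, of dimension at most $(1+o(1))L\log L/(\pi d)$, that lie within distance $e^{-L+o(L)}$ of every $s^\theta$, $\theta\in\overline\Theta$.
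\end{lemma}

\begin{proof}
Put $D=\sqrt{\log L}$. We split $(0,\infty)$ into three intervals and use separate basis functions on each, extended by zero.

\emph{The range $z\le e^{-D}$.} The function $s^\theta(z)-\log z$ is holomorphic and bounded in a fixed disc about $0$. So $\log z,1,z,\dots,z^L$ approximate $s^\theta$ with error at most $(Ce^{-D})^L$.

\emph{The range $z\ge Le^D$.} We use Olver's error bounds and the connection formula between $I$ and $K$ \cite[\S10.40(iii), \S10.34]{DLMF}. Uniformly for bounded complex $\nu$, $z\ge1$ and $L\ge1$, they give
\[
\sqrt{2\pi z}\,e^{-z}I_{\nu-1}(z)=\Pi_L(1/z)+O\big((CL/z)^L+e^{-2z}\big).
\]
Here $\Pi_L(x)=1+\sum_{0<k<L}a_k(\nu)x^k$, and the $a_k$ are polynomials with $|a_k|\le C^kk!$. On the disc $|x|\le1/(4CL)$ we have $|\Pi_L-1|\le1/3$, so $\log\Pi_L$ is holomorphic and bounded there. Truncate its Taylor series at degree $L-1$ and apply Cauchy's inequality in $\nu$. This shows that $z^{-1},\dots,z^{-(L-1)}$ approximate $s^\theta$ with error $O((C'L/z)^L+e^{-cz})$. For large $L$ this is below $e^{-L}\omega(z)$ on the present range.

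\emph{The range $e^{-D}<z<Le^D$.} By \eqref{prod}, $F(x)=s^\theta(e^x)$ is holomorphic and $O(1+|x|)$ on $|\mathrm{Im}\,x|\le d$. Take $\chi$ with $\sfi=[-2D,\log L+2D]$ and $B=L/D$. By \eqref{chi} and a shift of contour, the Fourier transform of $\chi F$ at $\xi$ is at most $e^{-d|\xi|+o(L)}$ in modulus.

Periodize $\chi F$ with period $W=\log L+4D$. On $[-D,\log L+D]$ the result differs from $F$ by $O(e^{-LD}\log L)$. Keep the Fourier modes $\xi\in(2\pi/W)\mathbb Z$ with $|\xi|\le L/d$. There are at most $LW/(\pi d)+1$ of them, and the other modes sum to at most $e^{-L+o(L)}$. Since $1/\omega(z)\le1+Le^D$ here, the error in $\|\cdot\|_\omega$ is of the same form.

The first two ranges use only $O(L)$ functions, which completes the proof.
\end{proof}

\subsection{Lower bound}
\label{sec:low}

Put $F_{\nu,\sig}(x)=s_\nu(e^{x-\sig})$, so that $s^\theta(e^x)=F_{\nu,\sig}(x)$ for $\sig=\log(\gam/4)$. For $e\in\mbbr^3$ define
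\[
\mcd F(x,e)=\sum_{i=1}^2\Big\{F\Big(x+\frac{e_i}2\Big)-F\Big(x+\frac{e_i+e_3}2\Big)\Big\}.
\]
This is the amount by which $\sum_lF(\log Z_l)$ decreases when one value $\log Y_j=x$, with neighbors $x+e_1$ and $x+e_2$, is replaced by $x+e_3$. We first find $m+1$ scores that are quantitatively independent under $\mcd$.

\begin{lemma}
\label{lem:indep}
Let $\mck=[\nu_-,\nu_+]\times[\sig_*-\delta,\sig_*+\delta]$, where $0<\nu_-<\nu_+<1$ and $0<\delta\le1/2$. For every large $m$ there are a number $\Xi\sim\pi m/\log m$ and points $(\nu_i,\sig_i)\in\mck$, $0\le i\le m$, such that
\[
\int_{|x|\le2\log\Xi}\int_{[-\Xi^{-3},\Xi^{-3}]^3}|\mcd F(x,e)|^2\,de\,dx\ge e^{-\pi\Xi-o(\Xi)},
\]
uniformly over $F=\sum_ic_iF_{\nu_i,\sig_i}$ with real $c_i$ and $\max_i|c_i|=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: test functions.} For a large integer $\Xi$ set
\begin{gather*}
B=\Xi/\log\Xi,\qquad k_1=\lceil\log^2\Xi\rceil,\qquad k_2=\lfloor\Xi/\log^4\Xi\rfloor,\\
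\sfi=[\sig_*+\log(\pi k_1)+3,\ \sig_*+\log(\pi k_2)-3].
\end{gather*}
Then $\sfi\subset[0,\log\Xi]$, and its length $W$ is asymptotic to $\log\Xi$. Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $\xi\in(2\pi/W)\mathbb Z$, $B\le|\xi|\le\Xi$, with the norm of $L^2(\sfi)$. Its dimension is asymptotic to $\Xi\log\Xi/\pi$. We take the least $\Xi$ with $\dim\mathcal V>m$, so that $\Xi\sim\pi m/\log m$.

Let $\varphi$ be a fixed smooth even probability density on $[-1,1]$, vanishing near the endpoints, rescaled to $[-\Xi^{-3},\Xi^{-3}]$. Let $\varphi_2$ be the density of the mean of two independent variables with density $\varphi$. For $\psi\in\mathcal V$ put $g=\chi\psi$, $f=g*\varphi_2$ and
\[
G_\psi(\nu,\sig)=\sum_{k\ge1}\tau_k'(\nu)f'\big(\sig+\tau_k(\nu)\big).
\]

Suppose that $\|\psi\|=1$. The moduli of its coefficients then sum to $O(\sqrt\Xi)$. Use \eqref{chi} and Cauchy's inequality on discs of radius $1/\Xi$. For $l\le2$ and $|y|\le2$,
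\begin{equation}
|g^{(l)}(x+iy)|+|f^{(l)}(x+iy)|\lesssim\Xi^{l+1/2}e^{\Xi|y|+By^2-B\,\dist(x,\sfi)^2/2}.
\label{fb}
\end{equation}
The translates of $\chi$ by multiples of $W$ sum to $1$, and those of $\chi'^2$ sum to $O(B)$. Also $\chi\ge1/3$ on $\sfi$, and $\|\psi'\|\ge B$. Hence $\|g\|_2\le1$ and $\|g'\|_2\ge B/3-O(\sqrt B)$. Since $\|f'-g'\|_2\le\Xi^{-3}\|g''\|_2=o(1)$, we have
\begin{equation}
\|f\|_2\le1,\qquad\|f'\|_2\ge B/4.
\label{fn}
\end{equation}
Steps 2 and 3 show that, for all large $\Xi$,
\begin{equation}
\sup_\mck|G_\psi|\ge e^{-B}\|\psi\|\qquad\text{for all }\psi\in\mathcal V.
\label{claim}
\end{equation}

\emph{Step 2: continuation in $\nu$.} Suppose that $\|\psi\|=1$ and $|G_\psi|\le e^{-B}$ on $\mck$. Let $G^\circ$ be the part of the series with $k_1\le k<k_2$. On $\mck$, the point $\sig+\tau_k(\nu)$ is at distance at least $2$ from $\sfi$ if $k<k_1$, and at least $2+\log(k/k_2)$ if $k\ge k_2$. By \eqref{fb}, $|G^\circ|\le2e^{-B}$ on $\mck$.

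By (B2), $G^\circ(\cdot,\sig)$ is holomorphic on $|\nu-1|<3$, and $|\mathrm{Im}\,\tau_k|\lesssim1/k_1$ there for $k\ge k_1$. So \eqref{fb} gives $|G^\circ|\le\Xi^Ce^{C\Xi/k_1}=e^{o(B)}$ on this disc. Apply the two-constants theorem \cite[Section 4.3]{Ran} to the disc slit along $[\nu_-,\nu_+]$. For some $c=c(\mck)>0$ it yields
\begin{equation}
|G^\circ(\nu,\sig)|\le e^{-cB+o(B)}\le1,\qquad0\le\nu\le2,\quad|\sig-\sig_*|\le\delta.
\label{small}
\end{equation}

\emph{Step 3: the zeros sweep out an interval.} As $\nu$ runs through $[0,2]$, each large zero moves to the starting position of the next. By (B2), the rule
\[
\tau(k+\nu/2):=\tau_k(\nu),\qquad k_1\le k<k_2,\quad0\le\nu\le2,
\]
therefore defines a \emph{continuous}, piecewise smooth function on $[k_1,k_2]$. From \eqref{mcm} and Cauchy's inequalities,
\begin{equation}
\frac1{\tau'(k+\nu/2)}=\frac{j_k(\nu)}{2j_k'(\nu)}=k+\frac\nu2-\frac34+\frac{2(\nu-1)}{\pi^2}+E_k(\nu),
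\label{tau}
\end{equation}
where $|E_k|+|E_k'|\lesssim1/k$ on $[0,2]$.

Fix a smooth probability density $\phi$ supported in $[\sig_*-\delta,\sig_*+\delta]$. Expanding the square gives
\begin{equation}
2\int\phi(\sig)\int_0^2G^\circ(\nu,\sig)^2d\nu\,d\sig=Q^{(0)}+2\sum_{0<l<k_2-k_1}Q^{(l)},
\label{Q}
\end{equation}
where
\[
Q^{(l)}=\int\phi(\sig)\int_{k_1}^{k_2-l}\tau'(y)\tau'(y+l)f'(\sig+\tau(y))f'(\sig+\tau(y+l))\,dy\,d\sig.
\]
We have $\tau'\gtrsim1/k_2$, and the range of $\sig+\tau$ contains every point within distance $2$ of $\sfi$. By \eqref{fb} and \eqref{fn},
\[
Q^{(0)}\gtrsim\|f'\|_2^2/k_2\gtrsim\|f'\|_2\log^3\Xi.
\]

For $l\ge1$, set $d_l(y)=\tau(y+l)-\tau(y)$ and $b_l(y)=\tau'(y)\tau'(y+l)/d_l'(y)$. The substitution $x=\sig+\tau(y)$ gives
\[
Q^{(l)}=\int f'(x)\int_{k_1}^{k_2-l}\phi(x-\tau(y))\,b_l(y)\,\p_y\{f(x+d_l(y))\}\,dy\,dx.
\]
By \eqref{tau}, $-1/b_l(k+\nu/2)=l+E_{k+l}(\nu)-E_k(\nu)$. Thus $|b_l|\lesssim1/l$, and the variation of $b_l$ on $[k,k+1]$, jumps included, is $O(1/(kl^2))$. As $d_l$ is continuous, we may integrate by parts in $y$ over the whole interval. The inner integral is then at most $\int|f(x+d_l(y))|\mu_l(dy)$ in modulus, where
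\[
\mu_l=\|\phi'\|_\infty|b_l|\tau'dy+\|\phi\|_\infty\big\{|db_l|+\|b_l\|_\infty(\delta_{k_1}+\delta_{k_2-l})\big\}
\]
and $\delta_y$ is the unit mass at $y$. This measure does not depend on $x$, and its mass is $O(l^{-1}\log\Xi)$. The Cauchy--Schwarz inequality in $x$ and \eqref{fn} give
\[
\sum_{l\ge1}|Q^{(l)}|\lesssim\|f'\|_2\log^2\Xi.
\]
So \eqref{Q} is at least a constant multiple of $B\log^3\Xi$. By \eqref{small} it is at most $4$. This contradiction proves \eqref{claim}.

\emph{Step 4: duality.} By \eqref{prod},
\[
F_{\nu,\sig}'(x)=1-\sum_{k\ge1}\tau_k'(\nu)\,\sech^2\big(x-\sig-\tau_k(\nu)\big),
\]
and the sum of the absolute values of the terms is bounded on $\mck\times\mbbr$. Let
\[
\Psi(x)=\frac{g(x+i\pi/2)-g(x-i\pi/2)}{2\pi i}.
\]
The Fourier transform of $\sech^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Hence $\int\Psi=0$ and $\Psi*\sech^2=g'$. Integration by parts in $e_3$ shows that
\[
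\int\mcd F(x,e)\varphi(e_1)\varphi(e_2)\varphi'(e_3)\,de=(F'*\varphi_2)(x).
\]
Combining these identities, we get
\begin{equation}
\int\Psi(x)\int\mcd F_{\nu,\sig}(x,e)\varphi(e_1)\varphi(e_2)\varphi'(e_3)\,de\,dx=-G_\psi(\nu,\sig).
\label{dual}
\end{equation}

By \eqref{claim}, there are $m+1$ functions $G_\psi$ that are linearly independent on $\mck$. As in Auerbach's lemma, choose the points $(\nu_i,\sig_i)\in\mck$ to maximize the modulus of the determinant of their values. Cramer's rule gives $\psi_0,\dots,\psi_m\in\mathcal V$ with $G_{\psi_i}(\nu_l,\sig_l)=\mathbf 1_{\{i=l\}}$ and $\sup_\mck|G_{\psi_i}|\le1$. By \eqref{claim}, $\|\psi_i\|\le e^B$.

Now let $F$ be as in the statement, choose $i$ with $|c_i|=1$, and take $\psi=\psi_i$. With $F$ in place of $F_{\nu,\sig}$, the left side of \eqref{dual} has modulus $1$. By \eqref{fb},
\[
|\Psi(x)|\le\exp\{\pi\Xi/2+O(B)-B\,\dist(x,\sfi)^2/2\}.
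\]
Since $|F'|\lesssim m$ and $B\log^2\Xi=\Xi\log\Xi$, the region $|x|>2\log\Xi$ contributes $o(1)$. The Cauchy--Schwarz inequality on the remaining region proves the lemma.
\end{proof}

The passage to estimators uses conditional symmetrization and characteristic functions, so it needs no moments of $f_n$.

\begin{lemma}
\label{lem:low}
Assume \eqref{Theta} and fix $q\ge1$. Uniformly over all $m$-sum estimators of order $q$ on $\Theta$,
\[
\sup_{\theta\in\Theta}\ell(\hat\al,\theta)\ge\exp\{-(\pi^2+o(1))m/\log m\},\qquad m\to\infty.
\]
\end{lemma}

\begin{proof}
Choose a value of $\beta$ and a rectangle $\mck$ such that all the corresponding parameters lie in $\Theta$. Let $\theta_0,\dots,\theta_m$ correspond to the points of Lemma \ref{lem:indep}. Put $\ell=\max_i\ell(\hat\al,\theta_i)$; we may assume $\ell\le1/8$. We keep $m$ and $\Xi$ fixed while $n\to\infty$.

Work under one $\theta_i$. As the loss is finite, $\hat\al_n-\al=O_p(N^{-1/2})$. By \eqref{lin} and \eqref{U}, $\zeta_n=\zeta_n^\circ+o_p(1)$, where $\zeta_n^\circ$ is a nonrandom constant plus $\mcj_n^{-1/2}\sum_{j=q}^ng_{n,i}(Y_{j-q},\dots,Y_j)$. Here
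\begin{equation}
g_{n,i}(y_0,\dots,y_q)=a_{n,i}^\top f_n(hy_0,\dots,hy_q)-s_{\nu_i}(\kappa_i\sqrt{y_{q-1}y_q}),
\label{g}
\end{equation}
with nonrandom $a_{n,i}\in\mbbr^m$, and $\kappa_i$ is the value of $\kappa$ at $\theta_i$.

Let $\Lambda$ be the set of multiples of $q+1$ in $[q,n-q]$, and let $\mathcal G=\sig(Y_j:j\notin\Lambda)$. Given $\mathcal G$, the variables $Y_j$, $j\in\Lambda$, are independent with densities
\[
p(Y_{j-1},\cdot)\,p(\cdot,Y_{j+1})/p_2(Y_{j-1},Y_{j+1}),
\]
where $p_2$ is the two-step transition density. Take conditionally independent copies $Y_j'$, and write $\mathbf Y_j=(Y_{j-q},\dots,Y_{j+q},Y_j')$. Let $\nabla g(\mathbf Y_j)$ be the sum of the $q+1$ terms $g(Y_{l-q},\dots,Y_l)$ that contain $Y_j$, minus the same sum with $Y_j'$ in place of $Y_j$. The operation $\nabla$ is linear and does not depend on the parameter.

Let $\zeta_n'$ be $\zeta_n^\circ$ computed with all the copies. No summand involves two indices of $\Lambda$. So for $t\in[0,1]$,
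\[
\E\{\cos t(\zeta_n^\circ-\zeta_n')\,|\,\mathcal G\}
=\prod_{j\in\Lambda}\E\big\{\cos\big(t\mcj_n^{-1/2}\nabla g_{n,i}(\mathbf Y_j)\big)\,\big|\,\mathcal G\big\}.
\]
Each factor is the squared modulus of a characteristic function, and hence lies in $[0,1]$.

Let $\Omega$ be the compact set of values of $\mathbf Y_j$ for which $|\log Y_j|\le2\log\Xi$ and the logarithms of all other coordinates are within $\Xi^{-3}$ of $\log Y_j$. Fix $A>0$ and put
\[
v_j=\E\Big[\min\Big\{1-\cos\big(t\mcj_n^{-1/2}\nabla g_{n,i}(\mathbf Y_j)\big),\frac A{\mcj_n}\Big\}\mathbf 1_\Omega(\mathbf Y_j)\,\Big|\,\mathcal G\Big].
\]
The product above is at most $\exp(-\sum_\Lambda v_j)$. Since
\[
1-\cos t(x-x')\le2\min(x^2,1)+2\min(x'^2,1),
\]
we get $\limsup_n\E\{1-\exp(-\sum_\Lambda v_j)\}\le4\ell$.

The variable $\mcj_nv_j$ is a function of $(Y_{j-q},\dots,Y_{j+q})$. It is bounded by $A$ and vanishes unless $Y_{j\pm q}\le2\Xi^2$. Lemma \ref{lem:var} therefore gives $\sum_\Lambda(v_j-\E v_j)\cip0$. Also $\sum_\Lambda\E v_j$ is bounded uniformly in $n$ and $t$. It follows that
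\[
\limsup_n\sum_{j\in\Lambda}\E v_j\le-\log(1-4\ell)\le8\ell.
\]
For $J\ge A$ we have
\[
\int_0^1\min\{J(1-\cos(tx/\sqrt J)),A\}\,dt\ge\min(x^2,A)/15.
\]
Indeed, if $|x|\le\sqrt J$, use $1-\cos y\ge y^2/3$ on $[-1,1]$. Otherwise the integral is at least $A(1-\sin1)/2$. Integrating over $t$ with the reverse Fatou lemma, and using $|\Lambda|/\mcj_n\asymp h^{-\nu_i}$, we obtain
\[
\limsup_nh^{-\nu_i}\E\big[\min\{|\nabla g_{n,i}(\mathbf Y_j)|^2,A\}\mathbf 1_\Omega(\mathbf Y_j)\big]\le C\ell.
\]

Any two coordinates $x,y$ of a point of $\Omega$ satisfy $(\sqrt x-\sqrt y)^2\le1$. Moreover $e^{-z}I_{\nu-1}(z)\asymp z^{\nu-1}(1+z)^{1/2-\nu}$. By \eqref{p} and its version for step $2h$, both $p$ and $p_2$ lie between $\Xi^{-C}$ and $\Xi^C$ at such pairs, for large $n$. The density of $\mathbf Y_j$ in logarithmic coordinates is thus at least $h^{\nu_i}\Xi^{-C}$ on $\Omega$. With Lebesgue measure in these coordinates,
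\begin{equation}
\limsup_n\int_\Omega\min(|\nabla g_{n,i}|^2,A)\le\Xi^C\ell,\qquad0\le i\le m,
\label{det}
\end{equation}
where $C$ depends only on $\Theta$ and $q$. All $m+1$ inequalities now refer to the same measure.

The vectors $a_{n,0},\dots,a_{n,m}\in\mbbr^m$ are linearly dependent. Choose $c_{n,i}$ with $\sum_ic_{n,i}a_{n,i}=0$ and $\max_i|c_{n,i}|=1$, and let $F_n=\sum_ic_{n,i}F_{\nu_i,\sig_i}$. In this combination of the functions \eqref{g}, the terms with $f_n$ cancel. Since $\kappa_i\to e^{-\sig_i}$,
\[
\sum_ic_{n,i}\nabla g_{n,i}=-\mcd F_n+o(1)\quad\text{uniformly on }\Omega.
\]
The functions $\mcd F_n$ are bounded on $\Omega$ uniformly in $n$. Taking $\sqrt A$ above this bound gives
\[
|\mcd F_n|\le\sum_i\min(|\nabla g_{n,i}|,\sqrt A)+o(1).
\]
Square, integrate over $\Omega$, and apply Lemma \ref{lem:indep} and \eqref{det}:
\[
(2\Xi^{-3})^{2q-2}e^{-\pi\Xi-o(\Xi)}\le(m+1)^2\,\Xi^C\ell.
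\]
The first factor comes from the $2q-2$ coordinates on which $\mcd F_n$ does not depend. As $\Xi\sim\pi m/\log m$, the lemma follows.
\end{proof}

We can now collect the results.

\begin{theorem}
\label{thm}
Let $X$ be the stationary solution of \eqref{cir}, observed with $h\to0$ and $nh\to\infty$.
\begin{enumerate}
\item If $\nu>1$, the estimator $\tilde\theta_n$, a function of five sums, satisfies \eqref{chm}.
\item If $\nu<1$, the two-stage estimator $\al^\star$ is efficient, with rate $\sqrt{nh^\nu}$.
\item Let $\Theta$ satisfy \eqref{Theta} and fix $q\ge1$. Let $\ell_m$ be the infimum of $\sup_{\theta\in\Theta}\ell(\hat\al,\theta)$ over all $m$-sum estimators on $\Theta$ of order at most $q$. Then $\ell_m>0$ for every $m$, and
\[
\lim_{m\to\infty}\frac{\log m}{m}\log\ell_m=-\pi^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first two claims follow from Lemmas \ref{lem:init}, \ref{lem:two} and \ref{lem:lan}. Lemma \ref{lem:low}, applied to each order up to $q$, gives the lower bound in the third. Since $\ell_m$ is nonincreasing in $m$, it also gives $\ell_m>0$ for every $m$.

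For the upper bound, fix $d<\pi/2$. In Lemma \ref{lem:approx} we can take $L\sim\pi dm/\log m$ with dimension at most $m-6$. Lemma \ref{lem:one} then gives $\ell_m\le\exp\{-(2\pi d+o(1))m/\log m\}$. Let $d\uparrow\pi/2$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The unweighted initial estimator of \cite{CHM} is not itself optimal. For $\nu>1$, the martingale argument of Lemma \ref{lem:init} with constant weights shows that its $\beta$-component has asymptotic variance
\[
\frac{\gam\,\E\{X_0(X_0-\E X_0)^2\}}{\var(X_0)^2}=2\beta\Big(1+\frac2\nu\Big),
\]
against $2\beta$ in \eqref{chm}. The weights $1/(x+h)$ close this gap.

\item The factor $\log m$ is the price of not knowing $\gam$. If $\gam$ is known, (B1) and Bernstein's theorem show that $s^\theta$ can be approximated in $\mcb$, with error $O(e^{-ck})$, by a polynomial of degree $k$ in $\nu$. The proof of Lemma \ref{lem:one} then gives a loss $O(e^{-cm})$ for some $c>0$. With two stages, by contrast, not knowing $\gam$ costs nothing to first order.

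\item The estimator \eqref{est} reads the data once and needs no optimization, but it does need the one-dimensional integrals that define $\rho_h$. The bounds on $\ell_m$ are asymptotic in $m$, taken after $n\to\infty$, and give no numerical value for small $m$. The boundary case $\nu=1$ is not covered.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{BK} M. Ben Alaya and A. Kebaier, Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions, Stoch. Anal. Appl. 31 (2013) 552--573.

\bibitem{BKT} M. Ben Alaya, A. Kebaier and N. K. Tran, Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations, Scand. J. Stat. 47 (2020) 1401--1464.

\bibitem{CHM} Y. Cheng, N. Hufnagel and H. Masuda, Estimation of ergodic square-root diffusion under high-frequency sampling, Econom. Stat. 32 (2024) 73--87; arXiv:2103.15457.

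\bibitem{CDMS} O. Chernova, O. Dehtiar, Y. Mishura and K. Ralchenko, Rate of convergence of discretized drift parameters estimators in the Cox--Ingersoll--Ross model, Comm. Statist. Theory Methods 53 (2024) 4857--4879.

\bibitem{CIR} J. C. Cox, J. E. Ingersoll and S. A. Ross, A theory of the term structure of interest rates, Econometrica 53 (1985) 385--407.

\bibitem{dRC} M. du Roy de Chaumaray, Weighted least squares estimation for the subcritical Heston process, arXiv:1509.09167.

\bibitem{HT} M. Hayashi and V. Y. F. Tan, Minimum rates of approximate sufficient statistics, arXiv:1612.02542.

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

\bibitem{Kag76} A. M. Kagan, Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments, Problemy Peredachi Informatsii 12(2) (1976) 20--42.

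\bibitem{Kag19} A. M. Kagan, Efficiency requires innovation, arXiv:1902.06802.

\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, Comm. Math. Phys. 104 (1986) 1--19.

\bibitem{DS} Neural estimation with Deep Sets: sample-size transfer and statistical efficiency, preprint (2026), arXiv:2612.21119.

\bibitem{Ning} B. Ning, Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition, preprint (2026), arXiv:2611.19479.

\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{Ove} L. Overbeck, Estimation for continuous branching processes, Scand. J. Stat. 25 (1998) 111--126.

\bibitem{OR} L. Overbeck and T. Ryd\'en, Estimation in the Cox--Ingersoll--Ross model, Econometric Theory 13 (1997) 430--461.

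\bibitem{Pin} A. Pinkus, $n$-Widths in Approximation Theory, Springer, 1985.

\bibitem{PR} O. Prykhodko and K. Ralchenko, Discretization and asymptotic normality of drift parameters estimator in the Cox--Ingersoll--Ross model, Austrian J. Stat. 54 (2025) 82--99.

\bibitem{Ran} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{WW} C. Z. Wei and J. Winnicki, Estimation of the means in the branching process with immigration, Ann. Statist. 18 (1990) 1757--1773.

\end{thebibliography}

\end{document}
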